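\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic,enumitem}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}

\title{One Epoch Is One Gradient Step:\\
A Short Proof for Stochastic AUC Maximization\\ with Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maximizing AUC with a neural network leads to a non-convex concave min-max problem. Liu, Yuan, Ying and Yang showed that a proximal primal-dual method, PPD-SG, solves this problem in $\widetilde O(1/(\mu^2\epsilon))$ iterations when the primal function satisfies the Polyak-\L{}ojasiewicz (PL) condition with parameter $\mu$. We give a short proof of their theorem, keeping the algorithm, the hypotheses, the parameters and the number of epochs. The key observation is that the regularized objective of an epoch \emph{majorizes} the primal function once the dual variable is frozen at its best response to the starting point. The basic stochastic gradient inequality, applied at one explicit point, then shows that an epoch decreases the primal function as a gradient step does. The proof needs no proximal point, no auxiliary sequence and no potential function other than the objective.
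\end{abstract}

\section{Introduction}

The area under the ROC curve (AUC) is a standard criterion for classification with imbalanced classes. Its square surrogate involves pairs of examples, but \citet{ying2016} rewrote it as a min-max problem whose stochastic gradients need one example each. When the scores come from a neural network, this problem is non-convex in the primal variable. \citet{liu2020} introduced Proximal Primal-Dual Stochastic Gradient (PPD-SG) to solve it. Their main result (Theorem~2 of that paper) is an $\widetilde O(1/(\mu^2\epsilon))$ complexity bound under the PL condition.

For minimization, the corresponding bound takes a few lines: a step decreases the objective by a multiple of the squared gradient norm, and the PL condition turns this into a contraction \citep{polyak1963,karimi2016}. The known analyses of PPD-SG and its descendants are much longer. They regard an epoch as a solver for a saddle-point subproblem, bound the error of that solver, and then convert the error into progress on the original objective. This raises a question:

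\medskip
\noindent\textbf{Can an epoch of PPD-SG be analyzed directly, like a step of gradient descent?}
\medskip

We show that it can. The contributions are as follows.
\begin{itemize}[leftmargin=*]
\item We prove a descent inequality for one epoch (Lemma~\ref{lem:epoch}). It compares the iterates with a single point that is known before the epoch starts: a gradient step in the primal variable, paired with the initial best response in the dual variable.
\item We deduce the theorem of \citet{liu2020} with its stated constants (Theorem~\ref{thm:main}). The proof is self-contained. It does not use the Lipschitz constant or the variance bound of the scores, both of which enter the original argument.
\item We observe that the same proof works under local hypotheses, and that it removes the logarithmic factor from the complexity (Section~\ref{sec:ext}).
\end{itemize}
The AdaGrad variant in Theorem~3 of \citet{liu2020} is a separate result, which we do not treat.

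\section{Related Work}

\textbf{Stagewise Min-max Methods.} PPD-SG belongs to the proximal framework of \citet{rafique2018}. \citet{guo2020} carry its analysis over to the distributed setting along the original route, which we recall in Section~\ref{sec:prelim}. \citet{yan2020} avoid recomputing the dual variable between epochs by relating distances to duality gaps. Under the PL condition, \citet{guo2023} use a Lyapunov function that combines the objective gap with the duality gap of the subproblem. The recent federated analysis of \citet{vangapally2026} also goes through duality gaps and virtual sequences. These works cover settings that we do not. All of them bound how accurately the subproblem is solved, and this is the step that our proof omits.

\smallskip\noindent
\textbf{Single-loop Methods.} \citet{yang2020} obtain an $O(1/\epsilon)$ rate from a two-term potential function. Their result concerns alternating gradient descent ascent with two time scales on a jointly smooth objective. It does not apply to PPD-SG, which uses one step size for both variables and averages its iterates.

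\smallskip\noindent
\textbf{Origins of the Ingredients.} The stochastic gradient inequality~\eqref{eq:step} is classical \citep{nemirovski2009}, as is the binomial moment in Lemma~\ref{lem:dual} \citep{chao1972}. \citet{lin2020} freeze the dual comparator at a best response over a block of iterations, and pay for the drift of the primal variable through a Lipschitz bound. Here the proximal term pays for it. Descent through a tangent upper bound is the principle of majorization-minimization \citep[see, e.g.,][]{mairal2013}. \citet{du2019} compare a primal-dual update with a gradient step on the primal function in a convex setting, and \citet{cutkosky2023} obtain descent from a regret bound whose comparator points along a negative averaged gradient. What we add is the observation~\eqref{eq:major} that the proximal weight of PPD-SG makes the frozen objective a majorant, and the proof built on it.

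\section{Preliminaries and Notations}
\label{sec:prelim}

Norms are Euclidean. A function is $L$-smooth if its gradient is $L$-Lipschitz, and $L$-weakly convex if adding $\frac L2\|\cdot\|^2$ makes it convex. An example is a random pair $\bz=(\bx,y)$ with $y\in\{-1,1\}$. Put $p=\Pr(y=1)\in(0,1)$ and $q=p(1-p)$. The model with weights $\bw\in\R^d$ assigns the score $h(\bw;\bx)$, whose class means are $h_\pm(\bw)=\E[h(\bw;\bx)\mid y=\pm1]$.

With $\bv=(\bw,a,b)\in\R^{d+2}$ and $\alpha\in\R$, the problem is to minimize
\[
\phi(\bv)=\max_{\alpha}f(\bv,\alpha),\qquad f(\bv,\alpha)=\E_\bz[F(\bv,\alpha;\bz)],
\]
where, writing $h$ for $h(\bw;\bx)$,
\[
F=(1-p)(h-a)^2\I_{[y=1]}+p(h-b)^2\I_{[y=-1]}
+2(1+\alpha)h\big(p\I_{[y=-1]}-(1-p)\I_{[y=1]}\big)-q\alpha^2 .
\]
As in \citet{liu2020}, the gradient of $F$ is understood to exist and to be unbiased for the gradient of $f$. Completing the square in $\alpha$ gives
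\begin{equation}\label{eq:square}
f(\bv,\alpha)=\phi(\bv)-q\big(\alpha-\alpha^*(\bv)\big)^2,
\qquad \alpha^*(\bv)=h_-(\bw)-h_+(\bw).
\end{equation}

\begin{ass}[\citealp{liu2020}]\label{ass:main}
Let $\bv_*$ minimize $\phi$, and let $\bar\bv_0$ be the initial point.
(1)~$\|\nabla\phi(\bv)\|^2\ge2\mu(\phi(\bv)-\phi(\bv_*))$ with $\mu>0$.
(2)~Each $h(\cdot\,;\bx)$ is $\tilde L$-Lipschitz.
(3)~$\phi$ is $L$-smooth.
(4)~The variance of $h(\bw;\bx)$ within each class is at most $\sigma^2$.
(5)~$h$ takes values in $[0,1]$.
(6)~$\phi(\bar\bv_0)-\phi(\bv_*)\le\Delta_0$.
\end{ass}

The original proof passes over two points. It takes the regularized objective to be convex in $\bv$, and it treats the initial dual value $\bar\alpha_0=0$ as though it had been estimated from a minibatch. We make both points explicit:
\begin{itemize}[leftmargin=3em]
\item[(C1)] $f(\cdot,\alpha)$ is $L$-weakly convex for every $\alpha$;
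\item[(C2)] either $\alpha^*(\mathbf 0)=0$, or $\alpha^*$ is constant.
\end{itemize}
The first alternative in (C2) holds for every network whose output at $\bw=\mathbf 0$ does not depend on the input. Neither condition adds a hypothesis to the theorem.

\begin{lem}\label{lem:free}
Parts (3) and (5) of Assumption~\ref{ass:main}, imposed on the whole space, force $\alpha^*$ to be constant. In particular, they imply (C1) and (C2).
\end{lem}

\noindent\textbf{Remark}: The lemma shows that smoothness for unbounded $(a,b)$ is far more restrictive than it looks. One could exploit this to decouple $\bv$ from $\alpha$, but such a proof would say nothing about the intended application. We use Lemma~\ref{lem:free} only to obtain (C1) and (C2). The argument itself handles a non-constant $\alpha^*$, and it remains valid under the local hypotheses of Section~\ref{sec:ext}.

\medskip\noindent
\textbf{Warmup.} Let $\phi_k=\phi+L\|\cdot-\bar\bv_{k-1}\|^2$ be the regularized primal function of epoch $k$, and let $\bar\bv_k$ be the output of the epoch. The proof of \citet{liu2020} has four steps.
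(i)~It bounds $\phi_k(\bar\bv_k)-\min\phi_k$ by comparing the iterates with the minimizer of $\phi_k$ and with $\alpha^*(\bar\bv_k)$. The latter depends on the samples of the epoch, so an auxiliary dual sequence is needed to control the noise.
(ii)~It relates $\alpha^*(\bar\bv_k)$ to the initial dual value, through a Lipschitz bound and a minibatch estimate.
(iii)~It uses strong convexity and smoothness of $\phi_k$ to cancel the resulting distances and to bound $\|\nabla\phi_k(\bar\bv_k)\|$.
(iv)~It passes from $\nabla\phi_k$ to $\nabla\phi$, so that the PL condition can be applied.

Of these steps we retain only the minibatch estimate. The rest disappears when $\alpha^*(\bar\bv_k)$ is replaced by $\alpha^*(\bar\bv_{k-1})$.

\section{Algorithm and Theoretical Analysis}

\subsection{Proximal Primal-Dual Stochastic Gradient}

Algorithm~\ref{alg:ppd} restates PPD-SG. We write $\bu_t^k=(\bv_t^k,\alpha_t^k)$ and, for $0\le t<T_k$,
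\[
\hat\bg_t^k=\Big(\nabla_\bv F(\bu_t^k;\bz_t^k)+\tfrac1\gamma(\bv_t^k-\bv_0^k),\ -\nabla_\alpha F(\bu_t^k;\bz_t^k)\Big),
\]
where each $\bz_t^k$ is a fresh example. The vector with $t=T_k-1$ appears only in the analysis. We denote by $\E_{k-1}$ the expectation conditional on everything before epoch $k$, including $\bar\alpha_{k-1}$.

\begin{algorithm}[ht]
\caption{PPD-SG \citep{liu2020}}\label{alg:ppd}
\begin{algorithmic}[1]
\STATE $\bar\bv_0=\mathbf 0$, $\bar\alpha_0=0$
\FOR{$k=1,\dots,K$}
\STATE $\bu_0^k=(\bar\bv_{k-1},\bar\alpha_{k-1})$
\STATE $\bu_{t+1}^k=\bu_t^k-\eta_k\hat\bg_t^k$ for $t=0,\dots,T_k-2$
\STATE $\bar\bv_k=(\bar\bw_k,\bar a_k,\bar b_k)=\frac1{T_k}\sum_{t=0}^{T_k-1}\bv_t^k$
\STATE Take $m_k$ fresh examples, and let $\hat h_\pm$ be the average of $h(\bar\bw_k;\bx)$ over those with label $\pm1$ (an empty average is given any value in $[0,1]$)
\STATE $\bar\alpha_k=\hat h_--\hat h_+$
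\ENDFOR
\RETURN $\bar\bv_K,\bar\alpha_K$
\end{algorithmic}
\end{algorithm}

\begin{lem}[One Epoch Is One Gradient Step]\label{lem:epoch}
Let $\phi$ be $L$-smooth, let (C1) hold, and let $\|\hat\bg_t^k\|\le G$ for all $t$. If $\gamma=\frac1{2L}$ and $\eta_kT_k\ge\frac1L$, then
\[
\E_{k-1}[\phi(\bar\bv_k)]\le\phi(\bar\bv_{k-1})-\frac{\|\nabla\phi(\bar\bv_{k-1})\|^2}{8L}
+\frac{\eta_kG^2}{2}+\frac{(\bar\alpha_{k-1}-\alpha^*(\bar\bv_{k-1}))^2}{2\eta_kT_k}.
\]
If $\alpha^*$ is constant, the last term can be omitted.
\end{lem}

\noindent\textbf{Remark}: The functions $\phi$ and $f(\cdot,\alpha^*(\bar\bv_{k-1}))$ have the same tangent plane at $\bar\bv_{k-1}$. At distance $\rho$ from that point, the first is at most $\frac L2\rho^2$ above the plane and the second is at most $\frac L2\rho^2$ below it. The proximal term $L\rho^2$ covers the difference. This is why we never have to follow the best response as it moves.

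\begin{lem}[Dual Restart]\label{lem:dual}
If $h$ takes values in $[0,1]$, then $\E[(\bar\alpha_k-\alpha^*(\bar\bv_k))^2]\le\frac{2}{qm_k}$ for $k\ge1$.
\end{lem}

\begin{thm}[Theorem 2 of \citealp{liu2020}]\label{thm:main}
Let Assumption~\ref{ass:main} hold, and let $\|\hat\bg_t^k\|\le G$ for all $t$ and $k$. Put
\[
r=\frac{\mu/L}{5+\mu/L},\qquad M=\max(2,16\tilde L^2),\qquad
C=\frac{2\,\bar p^{\,1/\ln(1/\bar p)}}{\ln(1/\bar p)},\qquad \bar p=\max(p,1-p).
\]
Run Algorithm~\ref{alg:ppd} with $\gamma=\frac1{2L}$, any $\eta_0>0$, and
\[
\eta_k=\eta_0e^{-r(k-1)},\qquad
T_k=\Big\lceil\frac{M}{L\eta_0}e^{r(k-1)}\Big\rceil,\qquad
m_k=\Big\lceil\frac{2(\sigma^2+C)L}{qG^2\eta_0M}e^{rk}\Big\rceil .
\]
Then $\E[\phi(\bar\bv_K)-\phi(\bv_*)]\le\epsilon$ whenever
\begin{equation}\label{eq:K}
K\ge\Big(\frac{5L}{\mu}+1\Big)\max\Big(\log\frac{2\Delta_0}{\epsilon},\ \log K+\log\frac{48G^2\eta_0}{5\epsilon}\Big).
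\end{equation}
For the least such $K$, the iteration count $\sum_kT_k$ is $\widetilde O\big(\frac{LG^2}{\mu^2\epsilon}\big)$ and the minibatch sample count $\sum_km_k$ is $\widetilde O\big(\frac{L^3\sigma^2}{\mu^2\epsilon}\big)$.
\end{thm}

\noindent\textbf{Remark}: The two counts are abbreviated as in the original statement. It shows the leading term in $1/\mu$, suppresses logarithms and the dependence on $\tilde L$ and $p$, and writes $\sigma^2$ for $\sigma^2+C$. The unabbreviated counts are in~\eqref{eq:counts}. With $D_k=\E[\phi(\bar\bv_k)-\phi(\bv_*)]$, the proof amounts to inserting Lemma~\ref{lem:dual} and the PL condition into Lemma~\ref{lem:epoch}, which gives
\begin{equation}\label{eq:rec}
D_k\le\Big(1-\frac{\mu}{4L}\Big)D_{k-1}+\eta_kG^2 .
\end{equation}

\subsection{Extensions}
\label{sec:ext}

Nothing in this subsection is needed for Theorem~\ref{thm:main}.

\smallskip\noindent
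\textbf{Local hypotheses.} Let $\mathcal V\subseteq\R^{d+2}$ be convex and let $\mathcal A\supseteq[-1,1]$ be an interval. Suppose that, almost surely, the iterates lie in $\mathcal V\times\mathcal A$ and the points $\bar\bv_k-\nabla\phi(\bar\bv_k)/(4L)$ lie in $\mathcal V$. The proof of Lemma~\ref{lem:epoch} never leaves $\mathcal V\times\mathcal A$. So, given (C2), the guarantee~\eqref{eq:K} persists if smoothness and (C1) are assumed only on this set, and the PL inequality only at $\bar\bv_0,\dots,\bar\bv_{K-1}$. Without (C2), the first epoch contributes an extra error of at most $L\alpha^*(\mathbf 0)^2/4$, and it is enough to replace $\Delta_0$ by $\Delta_0+L\alpha^*(\mathbf 0)^2$.

For example, if $L\ge1$ and $\eta_0\le1/(2+2L)$, one can take $\mathcal V=\R^d\times[0,1]^2$ and $\mathcal A=[-\frac1p,\frac1{1-p}]$, because each step in $a$, $b$ or $\alpha$ forms a convex combination of points in the corresponding interval. If the scores are Lipschitz and smooth uniformly in $\bx$, then on this set $\nabla_\bv F$ is a sum of products of bounded Lipschitz functions, and $\alpha^*$ is Lipschitz. Smoothness of $\phi$ and (C1) therefore hold there for a finite $L$, and $\alpha^*$ need not be constant.

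\smallskip\noindent
\textbf{Removing the logarithm.} Under Assumption~\ref{ass:main} we have $\mu\le L$, so $e^r\le\frac1{1-r}=1+\frac{\mu}{5L}\le\frac65$. By~\eqref{eq:rec}, the numbers $x_k=e^{rk}D_k$ satisfy $x_k\le(1-\frac{\mu}{20L})x_{k-1}+\frac65\eta_0G^2$. Induction gives
\[
D_K\le e^{-rK}\max\big(\Delta_0,\ 24\eta_0G^2L/\mu\big).
\]
If the algorithm is stopped as soon as the right side is at most $\epsilon$, then~\eqref{eq:counts} holds with $O$ in place of $\widetilde O$.

\section{Conclusion}

We have reproved the convergence theorem for PPD-SG by treating each epoch as a gradient step on the primal function. The proximal term, introduced to make the subproblem convex, also compensates for freezing the dual comparator, so the accuracy of the subproblem solution never has to be estimated. The descent inequality uses only weak convexity in the primal variable, concavity in the dual variable and smoothness of the primal function. It may therefore shorten the analysis of other stagewise methods that restart the dual variable near a best response.

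\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:free}}
\begin{proof}
Expanding $(h-a)^2$ gives $\phi(\bw,0,0)-\phi(\bw,a,0)=2qa\,h_+(\bw)-qa^2$. The left side is $2L$-smooth in $\bw$, so $h_+$ is $\frac{L}{qa}$-smooth for every $a>0$. Hence $h_+$ is affine, and being bounded it is constant. The same argument with $b$ applies to $h_-$. Thus $\alpha^*$ is constant. By~\eqref{eq:square}, $f(\cdot,\alpha)$ then differs from $\phi$ by a constant, so it is $L$-smooth and therefore $L$-weakly convex.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:epoch}}
\begin{proof}
Drop the index $k$ and write $\E$ for $\E_{k-1}$. Define
\[
\bg=\nabla\phi(\bv_0),\qquad \bs=\bv_0-\frac{\bg}{4L},\qquad \beta=\alpha^*(\bv_0),\qquad
\psi(\bv,\alpha)=f(\bv,\alpha)+L\|\bv-\bv_0\|^2 .
\]
These objects are fixed when the epoch starts. The function $\psi$ is concave in $\alpha$ and, by (C1), convex in $\bv$.

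The nonnegative function $\phi-f(\cdot,\beta)$ vanishes at $\bv_0$, so $\nabla_\bv f(\bv_0,\beta)=\bg$. Using (C1) and then the smoothness of $\phi$, we get for every $\bv$
\begin{equation}\label{eq:major}
\psi(\bv,\beta)\ \ge\ \phi(\bv_0)+\langle\bg,\bv-\bv_0\rangle+\frac L2\|\bv-\bv_0\|^2\ \ge\ \phi(\bv).
\end{equation}
Using $f\le\phi$ and smoothness, we get for every $\alpha$
\begin{equation}\label{eq:upper}
\psi(\bs,\alpha)\ \le\ \phi(\bv_0)+\langle\bg,\bs-\bv_0\rangle+\frac{3L}2\|\bs-\bv_0\|^2\ =\ \phi(\bv_0)-\frac{5\|\bg\|^2}{32L}.
\end{equation}

Put $\bu=(\bs,\beta)$ and $\bu_T=\bu_{T-1}-\eta\hat\bg_{T-1}$. Given the past, $\hat\bg_t$ has mean $(\nabla_\bv\psi(\bu_t),-\nabla_\alpha\psi(\bu_t))$. Hence, for $0\le t<T$,
\begin{equation}\label{eq:step}
\E[\psi(\bv_t,\beta)-\psi(\bs,\alpha_t)]\ \le\ \E\langle\hat\bg_t,\bu_t-\bu\rangle\ \le\
\frac{\E\|\bu_t-\bu\|^2-\E\|\bu_{t+1}-\bu\|^2}{2\eta}+\frac{\eta G^2}2 .
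\end{equation}
The first inequality is convexity-concavity of $\psi$, and the second comes from expanding $\|\bu_t-\eta\hat\bg_t-\bu\|^2$.

By~\eqref{eq:major} and convexity, $\phi(\bar\bv)\le\psi(\bar\bv,\beta)\le\frac1T\sum_{t=0}^{T-1}\psi(\bv_t,\beta)$. Averaging~\eqref{eq:step} over $t$ and applying~\eqref{eq:upper} therefore gives
\[
\E[\phi(\bar\bv)]\le\phi(\bv_0)-\frac{5\|\bg\|^2}{32L}+\frac{\|\bv_0-\bs\|^2+(\alpha_0-\beta)^2}{2\eta T}+\frac{\eta G^2}2 .
\]
Since $\eta T\ge1/L$, we have $\|\bv_0-\bs\|^2/(2\eta T)\le\|\bg\|^2/(32L)$, which proves the inequality.

If $\alpha^*$ is constant, then $\nabla_\bv\psi$ does not depend on $\alpha$, by~\eqref{eq:square}. So~\eqref{eq:step} also holds with $\psi(\bs,\beta)$ in place of $\psi(\bs,\alpha_t)$ and with the dual coordinate deleted from every vector. The term $(\alpha_0-\beta)^2$ then does not arise.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:dual}}
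\begin{proof}
Condition on $\bar\bv_k$, write $m=m_k$, and let $N$ be the number of positive examples in the minibatch. Given $N$, the mean squared error of $\hat h_+$ is at most $\frac1{4N}$ if $N\ge1$, and at most $1$ if $N=0$. In both cases it is at most $\frac1{N+1}$. Therefore
\[
\E[(\hat h_+-h_+(\bar\bw_k))^2]\le\E\frac1{N+1}
=\frac1{(m+1)p}\sum_{j=0}^m\binom{m+1}{j+1}p^{j+1}(1-p)^{m-j}\le\frac1{mp}.
\]
The same holds for $\hat h_-$ with $1-p$ in place of $p$. Hence
$\E[(\bar\alpha_k-\alpha^*(\bar\bv_k))^2]\le\frac2{mp}+\frac2{m(1-p)}=\frac2{qm}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Conditions (C1) and (C2) hold by Lemma~\ref{lem:free}, and $\eta_kT_k\ge M/L\ge2/L$, so Lemma~\ref{lem:epoch} applies. For $k=1$ its last term is zero or absent, by (C2). For $k\ge2$, note that $C=\frac{2}{e\ln(1/\bar p)}\ge\frac2{e\ln2}>1$, so $m_{k-1}\ge\frac{2L}{qG^2M\eta_k}$. By Lemma~\ref{lem:dual}, the last term then has expectation at most
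\[
\frac{2}{qm_{k-1}}\cdot\frac{L}{2M}\le\frac{\eta_kG^2}2 .
\]
The PL condition now gives~\eqref{eq:rec}. Since $1-\frac{\mu}{4L}\le1-r\le e^{-r}$ and $e^r<3$, unrolling yields
\[
D_K\le e^{-rK}\Delta_0+G^2\sum_{k=1}^Ke^{-r(K-k)}\eta_k\le e^{-rK}\big(\Delta_0+3K\eta_0G^2\big).
\]
As $1/r=5L/\mu+1$, condition~\eqref{eq:K} says that $e^{-rK}\Delta_0\le\frac\epsilon2$ and $e^{-rK}K\eta_0G^2\le\frac{5\epsilon}{48}$. Thus $D_K\le\epsilon$.

For the counts we may assume $\epsilon\le\Delta_0$. Smoothness and the PL condition give $\mu\le L$, so $1/r=O(L/\mu)$. The least $K$ satisfying~\eqref{eq:K} is $\widetilde O(L/\mu)$, and by minimality $e^{rK}=O((\Delta_0+K\eta_0G^2)/\epsilon)$. Using $\sum_{k=1}^Ke^{rk}\le3e^{rK}/r$, we obtain
\begin{equation}\label{eq:counts}
\begin{aligned}
\sum_{k=1}^KT_k&\le K+\widetilde O\bigg(M\Big(\frac{LG^2}{\mu^2\epsilon}+\frac{\Delta_0}{\eta_0\mu\epsilon}\Big)\bigg),\\
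\sum_{k=1}^Km_k&\le K+\widetilde O\bigg(\frac{\sigma^2+C}{qM}\Big(\frac{L^3}{\mu^2\epsilon}+\frac{L^2\Delta_0}{\eta_0G^2\mu\epsilon}\Big)\bigg),
\end{aligned}
\end{equation}
where the additive $K$ accounts for rounding. These are the stated complexities.
\end{proof}

\end{document}
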